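# The Limits of Soft Cache Hits: How Small a Miss Ratio Can Be Reached in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache with soft hits may answer a request with a related content, which the user accepts with some probability. Known placement algorithms approximate the hit ratio, and may send a constant fraction of requests to the backhaul even when an optimal placement sends almost none. We determine how far this can be improved when acceptance probabilities may depend on the user and are at most a fixed $u\in(0,1)$. Suppose that a single cache admits miss ratio $\varepsilon$, and let $\beta=u/\ln\frac1{1-u}$. Unless P = NP, the best miss ratio that can be guaranteed in polynomial time is $\exp(-\sqrt{\beta\ln(1/\varepsilon)})$, up to a factor $O(\ln(1/\varepsilon))$. A small fixed fraction $\alpha$ of extra storage turns this into a power of $\varepsilon$, with optimal exponent $\beta/(\ln(1/\alpha)\pm O(1))$. For femto-caching with unequal cache sizes, where each user has one home cell and meets any other cell with probability at most a fixed $q\in(0,1)$, the best guarantee is only $\Theta(1/\ln(1/\varepsilon))$.

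## I. Introduction

Edge caches are deployed to relieve the backhaul, whose load is determined by the requests that they miss [2]. Sermpezis, Spyropoulos, Vigneri and Giannakas [1] proposed to avoid some misses by offering a related cached content. They showed that optimal placement with such *soft cache hits* is NP-hard. They also showed that greedy placement attains $1-1/e$ of the optimal hit ratio for one cache, and $1/2$ for overlapping caches.

These guarantees say little about the remaining traffic. Take $C$ equally popular contents and a cache of size $C$. Add $C$ contents that nobody requests, each accepted in place of any requested one with probability $1/(C-1)$. The optimum misses nothing. Greedy stores only the added contents, and its miss ratio tends to $1/e$ as $C$ grows.

If alternatives can be accepted with certainty, the problem contains maximum coverage, and this loss is unavoidable unless P = NP [3]. We consider users who always accept the content they asked for, but accept any given alternative with probability at most $u<1$. For these users we ask: *if some placement has miss ratio $\varepsilon$, what miss ratio can an efficient algorithm guarantee?*

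Our main contributions are listed below. All lower bounds assume P ≠ NP.

- *Single cache:* With user-dependent utilities, the answer is $\exp(-(1\pm o(1))\sqrt{\beta\ln(1/\varepsilon)})$, where $\beta=u/\ln\frac1{1-u}$. This tends to zero, but more slowly than every power of $\varepsilon$. We prove the lower bound in Section III-A and give the matching algorithm in Section III-B.
- *Extra storage:* If the algorithm may exceed the capacity by a small fixed fraction $\alpha$, the answer becomes $\varepsilon^{\beta/(\ln(1/\alpha)\pm O(1))}$ (Section III-C).
- *Other single-cache models:* The square-root law persists for different content sizes. With one utility matrix common to all users, it holds up to a constant factor in the exponent (Section III-D).
- *Femto-caching:* With one home cell per user, occasional access to other cells, and unequal cache sizes, the answer is $\Theta(1/\ln(1/\varepsilon))$ (Section IV).

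Related work is discussed in Section V, and Section VI concludes.

## II. Problem Setup

### A. Network and Caching Model

We use the recommendation model of [1]. All input numbers, and the constants $u,q,\alpha$, are rational.

**Content Model:** There are $K$ contents, of unit size unless stated otherwise. A *request* $r=(i,k)$ consists of a user $i$ and a content $k$, and has probability $p_r$. For a single cache, $p_r$ is proportional to $p^i_kq_i$ in the notation of [1]. Any weighted list of requests can be realized by introducing one user per request.

**Soft Cache Hits:** For request $r=(i,k)$, a cached content $n$ is accepted independently with probability $u_{rn}=u^i_{kn}$, called its utility. We have $u_{rk}=1$, and we assume $u_{rn}\le u$ for $n\ne k$, where $u\in(0,1)$ is fixed.

**Cache Model:** The variable $x_n\in\{0,1\}$ indicates that content $n$ is stored.

**Optimization Problem 1.** *Minimize the miss ratio*
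$$m(x)=\sum_{r=(i,k)}p_r\,(1-x_k)\prod_{n\ne k}(1-u_{rn}x_n)\qquad\text{subject to}\quad\sum_n x_n\le C. \tag{1}$$

This is the complement of the normalized objective of Problem 1 in [1]. We write $m^*$ for its optimum, and we also use (1) for fractional $x$.

### B. Achievable Miss Ratios

**Definition 1.** Fix $\varepsilon\in(0,1)$. A miss ratio $g$ is *achievable* if a polynomial-time algorithm returns a feasible placement with $m\le g$ on every instance with $m^*\le\varepsilon$.

Throughout, we write
$$\beta(t)=\frac{t}{\ln\frac1{1-t}},\qquad \beta=\beta(u),\qquad \Lambda=\ln\frac1\varepsilon,\qquad \ell=\sqrt{\beta\Lambda}.$$
The function $\beta(t)$ decreases from $1$ to $0$ on $(0,1)$.

## III. Single Cache with Soft Cache Hits

### A. Lower Bound

Our instances have two kinds of contents. *Primaries* are requested, and are never accepted in place of another content. *Substitutes* are never requested.

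The first lemma provides the building block. A suitable choice of substitutes serves a fraction $y$ of the primaries $c$ times each, but it is hard to do better than to spread this service evenly over all primaries.

**Lemma 1.** *Fix an integer $c\ge1$, a finite set $Y$ of rationals in $(0,1]$, and constants $\Gamma\ge1$ and $\eta>0$. From a SAT formula one can construct a set $\mathcal P$ in polynomial time. For any positive integer $T$, one can then construct, in time polynomial also in $T$:*

- *$Z$ disjoint groups of substitutes, where $Z$ is a multiple of $T$;*
- *for each $y\in Y$ and $k\in\mathcal P$, a random set $R_{y,k}$ of substitutes, uniform over an explicit list.*

*They have the following properties.*

*(1) If the formula is satisfiable, there is a set $A$ with one substitute from each group such that, for every $y\in Y$, a fraction $y$ of the $k\in\mathcal P$ always have $|R_{y,k}\cap A|=c$.*

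*(2) Otherwise, for every set $A$ of substitutes, every $\gamma$ with $|A|/Z\le\gamma\le\Gamma$, every $y\in Y$ and every $\rho\in(0,1)$,*
$$\mathbb E_{k\in\mathcal P}\Big(e^{-\rho cy\gamma}-\mathbb E\,(1-\rho)^{|R_{y,k}\cap A|}\Big)_+\le\eta .$$

*Proof.* See Appendix A. ∎

An algorithm can respond to one such block by evicting primaries and storing more substitutes, which raises $\gamma$. We therefore combine many values of $y$. Their multiplicities are chosen so that the evictions always reach primaries for which $y\gamma$ is small.

**Lemma 2.** *Fix integers $b\ge2$ and $c\ge1$, and let $\lambda=\max(uc,b^2)$. There is a polynomial-time reduction from SAT to Problem 1, with all alternatives having utility $0$ or $u$, such that:*

*(1) if the formula is satisfiable, then $m^*\le(1-u)^c$;*

*(2) otherwise, every placement of at most $\lceil(1+e^{-b-5})C\rceil$ contents has $m>e^{-\lambda/b-6}/(b+2)^2$.*

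*Proof.* There are $H=(b+1)(b+2)$ *levels*. For $s=1,\dots,H$, let $y_s=(1+1/b)^{-s}$, so that $y_s\ge e^{-H/b}\ge e^{-b-4}$. Apply Lemma 1 with
$$Y=\{y_1,\dots,y_H\},\qquad\Gamma=e^{b+4},\qquad\eta=\frac{e^{-\lambda/b-5}}{2H},\qquad T=|\mathcal P|(b+1)^2b^H.$$
Level $s$ consists of disjoint copies of $\mathcal P$, with
$$N_s=\frac{Z}{(b+1)^2\,y_s}$$
primaries in total. The choice of $T$ makes $N_s$ a multiple of $|\mathcal P|$. Set $N=\sum_sN_s$ and $C=N-Z/(b+1)$.

A request is generated by choosing a uniform level $s$, a uniform primary of that level, say a copy of $k$, and an outcome of $R_{y_s,k}$. Its user accepts each member of this outcome with probability $u$.

Summing a geometric series gives $\sum_{t\le s}N_t\le Z/((b+1)y_s)$. Hence, for every $\gamma\ge0$,
$$N\le\frac{e^{b+4}Z}{b+1}\qquad\text{and}\qquad\sum_{s:\ y_s\gamma>1/b}N_s\le\frac{b\gamma Z}{b+1}. \tag{2}$$

*Item (1).* Store $A$, and in each level omit exactly the $y_sN_s$ primaries that $A$ serves $c$ times. This uses $Z+N-HZ/(b+1)^2=C$ slots. Every request is missed with probability at most $(1-u)^c$.

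*Item (2).* By (2) and $Z\ge8(b+1)$, the placement has at most $C+Z/(2(b+1))$ contents. Suppose that it stores $\gamma Z$ substitutes and omits a fraction $d_s$ of level $s$. Then $\gamma\le\Gamma$ and
$$\sum_sd_sN_s\ge\Big(\gamma+\frac1{2(b+1)}\Big)Z .$$
Call level $s$ *poor* if $y_s\gamma\le1/b$. Subtracting the other levels by means of (2), we obtain
$$\sum_{s\text{ poor}}\frac{d_s}{y_s}\ge(b+1)\Big(\gamma+\frac12\Big). \tag{3}$$

We claim that every poor level satisfies
$$\Big(\gamma+\frac12\Big)y_s\,e^{-\lambda y_s\gamma}\ge\frac{e^{-\lambda/b-5}}b. \tag{4}$$
Let $t=\lambda y_s\gamma\le\lambda/b$. If $t\ge1$, the left side is at least $te^{-t}/\lambda\ge e^{-\lambda/b}/b$, because $te^{-t}$ decreases on $[1,\infty)$. If $t<1$, it is at least $y_s/(2e)\ge e^{-b-5}/2$, which suffices because $\lambda\ge b^2$ and $b\ge2$.

Lemma 1(2) with $\rho=u$, followed by (4) and (3), now gives
$$m\ge\frac1H\sum_sd_se^{-\lambda y_s\gamma}-\eta\ \ge\ \frac{e^{-\lambda/b-5}}{H}-\eta\ >\ \frac{e^{-\lambda/b-6}}{(b+2)^2}.\qquad∎$$

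**Theorem 1.** *Fix $u,\varepsilon\in(0,1)$. Unless P = NP, the miss ratio $e^{-\ell-8}/(\ell+4)^2$ is not achievable for Problem 1, even if all alternatives have utility $0$ or $u$.*

*Proof.* Take $c=\lceil\Lambda/\ln\frac1{1-u}\rceil$ and $b=\lceil\ell\rceil+1$ in Lemma 2. Then $(1-u)^c\le\varepsilon$ and $uc\le\ell^2+1\le b^2$. Thus $\lambda/b=b\le\ell+2$. ∎

*Remark:* Since $\ell\le\sqrt\Lambda$, there is one value of $\varepsilon$ for which this bound exceeds $2\varepsilon$ for all $u$. The *hit* ratio is therefore NP-hard to approximate within an absolute constant below $1$, however small $u>0$ is. At $u=0$, storing the most popular contents is optimal.

### B. A Matching Algorithm

Write $y_n=1-x_n$. For $r=(i,k)$ and $n\ne k$, let $a_{rn}=\ln\frac1{1-u_{rn}}$, so that $u_{rn}\ge\beta a_{rn}$. Define
$$t_r=\sum_{n\ne k}a_{rn}\min\Big(1,\frac{x_n}{y_k}\Big),\qquad\varphi_r=y_ke^{-t_r},\qquad\Phi(x)=\sum_rp_r\varphi_r,$$
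with $\varphi_r=0$ when $y_k=0$.

**Lemma 3.**

*(1) If $m^*\le\varepsilon$, a feasible $x\in[0,1]^K$ with $\Phi(x)\le2\varepsilon$ can be found in polynomial time.*

*(2) Any $x\in[0,1]^K$ can be rounded in polynomial time to a placement of at most $\lceil\sum_nx_n\rceil$ contents with miss ratio at most $m(x)$.*

*Proof.* (1) The function $(y,L)\mapsto ye^{-L/y}$ is the perspective of $e^{-L}$. It is convex, nonincreasing in $L$, and 1-Lipschitz in each variable for $y,L\ge0$. We obtain $\varphi_r$ by substituting the affine function $y_k$ and the concave function $\sum_{n\ne k}a_{rn}\min(y_k,x_n)$. So $\Phi$ is convex and Lipschitz. It equals $m$ at integer points, and the ellipsoid method [7] minimizes it to additive error $\varepsilon$.

(2) This is pipage rounding [6]. The function $m$ is multilinear with nonnegative mixed second derivatives. It is therefore concave along any line that raises one coordinate and lowers another. While two coordinates are fractional, move them, keeping their sum fixed, to the better endpoint of that line. Round up the last fractional coordinate, if there is one. ∎

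Before rounding, we move storage between contents. Choose rationals $\mu\in(0,\frac12]$ and $\kappa>0$ with $1/\kappa\ge2+\ln(1/\mu)$. For a threshold $\theta\in[\mu,1-\kappa]$, define
$$x^\theta_n=\begin{cases}1-\mu,&y_n<\theta,\\ \kappa\min(1,x_n/\theta),&y_n\ge\theta.\end{cases}$$

> **Algorithm 1** (threshold rounding for Problem 1)
>
> 1. Find a feasible fractional $x$ with $\Phi(x)\le2\varepsilon$.
> 2. Among $\mu$, $1-\kappa$ and the values $y_n$ between them, choose $\theta$ minimizing $\sum_nx_n^\theta$.
> 3. Round $x^\theta$ by Lemma 3(2).

**Lemma 4.**

*(1) The threshold chosen in line 2 satisfies $\sum_nx_n^\theta\le\sum_nx_n$.*

*(2) Every threshold satisfies $m(x^\theta)\le\mu+(\Phi(x)/\mu)^{\beta\kappa}$. If the entries with $y_n<\theta$ are raised to $1$, the additive term $\mu$ disappears.*

*Proof.* (1) Let $U$ be uniform on $[0,1-\kappa]$ and let $\theta=\max(\mu,U)$. We show that $\mathbb E\,x_n^\theta\le x_n$ for every $n$.

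- If $y_n<\mu$, then $x_n^\theta=1-\mu\le x_n$.
- If $\mu\le y_n\le1-\kappa$, then $x_n^\theta\le\kappa$ whenever $\theta\le y_n$, an event of probability $y_n/(1-\kappa)$. Hence $\mathbb E(1-x_n^\theta)\ge y_n$.
- If $y_n>1-\kappa$, then $\mathbb E\,x_n^\theta\le\kappa x_n\mathbb E[1/\theta]\le\kappa x_n\frac{1+\ln(1/\mu)}{1-\kappa}\le x_n$.

So some threshold satisfies the inequality. If $\theta'<\theta''$ are consecutive candidates in line 2, every $x_n^\theta$ is nonincreasing on $(\theta',\theta'']$. The minimum is therefore attained at a candidate.

(2) A request for $k$ with $y_k<\theta$ is missed with probability at most $\mu$, or $0$ if that entry is raised. If $y_k\ge\theta$, then $x_n^\theta\ge\kappa\min(1,x_n/y_k)$ for all $n$, since $1-\mu\ge\kappa$. Such a request is missed with probability at most
$$\exp\Big(-\sum_{n\ne k}u_{rn}x_n^\theta\Big)\le e^{-\beta\kappa t_r}=(\varphi_r/y_k)^{\beta\kappa}\le(\varphi_r/\mu)^{\beta\kappa}.$$
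Average over $r$ and apply Jensen's inequality. ∎

**Theorem 2.** *For all $u,\varepsilon\in(0,1)$, the miss ratio $57e^{-\ell}$ is achievable for Problem 1.*

*Proof.* The claim is trivial for $\ell\le4$. Otherwise, run Algorithm 1 with $\mu\in[e^{-\ell},2e^{-\ell}]$ and $1/\kappa\in[\ell+2,\ell+3]$. Since $\beta\Lambda=\ell^2$ and $\beta\le1$,
$$\beta\kappa\ln\frac\mu{2\varepsilon}\ge\frac{\ell^2-\ell-1}{\ell+3}\ge\ell-4 .$$
By Lemmas 3 and 4, the output is feasible and has miss ratio at most $(2+e^4)e^{-\ell}$. ∎

The bounds of Theorems 1 and 2 differ by a factor $O((\ell+4)^2)$, which is $O(\ln(1/\varepsilon))$ as $\varepsilon\to0$.

*Remark:* The square root is caused by the condition $u_{rk}=1$. If every utility were at most $u$, we could relax each term to $\exp(-\sum_na_{rn}x_n)$. Rounding directly would then give miss ratio at most $(2\varepsilon)^\beta$, by Jensen's inequality.

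### C. Extra Storage

Now allow the algorithm to store $\lceil(1+\alpha)C\rceil$ contents, while $m^*$ still refers to capacity $C$.

**Theorem 3.** *Fix $\alpha\in(0,e^{-7}]$. With this extra storage, for all $u,\varepsilon\in(0,1)$:*

*(1) the miss ratio $e\cdot\varepsilon^{\beta/(\ln(1/\alpha)+3)}$ is achievable;*

*(2) unless P = NP, the miss ratio $c_\alpha\,\varepsilon^{\beta/(\ln(1/\alpha)-6)}$ is not achievable, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* (1) Take $\mu=\alpha/(1+\alpha)$ and $2+\ln(1/\mu)\le1/\kappa\le3+\ln(1/\alpha)$. Before line 3, raise the entries with $y_n<\theta$ to $1$. Their total with the other entries is at most $C/(1-\mu)=(1+\alpha)C$. Lemma 4 bounds the miss ratio by $(2\varepsilon/\mu)^{\beta\kappa}\le e\,\varepsilon^{\beta\kappa}$.

(2) Apply Lemma 2 with $b=\lfloor\ln(1/\alpha)\rfloor-5$ and with $c$ as in Theorem 1. Then $\alpha\le e^{-b-5}$ and $\lambda\le\beta\Lambda+1+b^2$. The resulting bound is at least $c_\alpha\varepsilon^{\beta/b}$ with $c_\alpha=e^{-b-7}/(b+2)^2$. Finally, $b>\ln(1/\alpha)-6$. ∎

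### D. Different Content Sizes and Common Utilities

Problem 2 of [1] replaces the constraint in (1) by $\sum_ns_nx_n\le C$, where $s_n>0$ is the size of content $n$. Theorem 1 applies to it directly, and the algorithm needs only a small change.

**Corollary 1.** *For fixed $u,\varepsilon\in(0,1)$, the miss ratio $58e^{-\ell}/(1-u)$ is achievable with different content sizes.*

*Proof.* At most $e^\ell$ contents are requested with probability above $e^{-\ell}$. Enumerate which of them an optimal placement stores, and keep their variables fixed in all steps. The proof of Lemma 4(1) is coordinatewise, so it applies to $\sum_ns_nx_n^\theta$. Pipage moves that preserve this sum leave at most one fractional content, which we discard. Its own requests contribute at most $e^{-\ell}$. Every other miss probability grows by a factor at most $1/(1-u)$. ∎

Sub-case 2 of [1], used in its simulations, has one utility matrix for all users. The square-root barrier remains in that case.

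**Theorem 4.** *Fix $u\in(0,1)$ and $\varepsilon<1/e$. Unless P = NP, the miss ratio $e^{-2\sqrt\Lambda-8}$ is not achievable for Problem 1, even with a single user.*

*Proof.* See Appendix B. ∎

## IV. Femtocaching with Soft Cache Hits

There are now several cells. Cell $j$ has capacity $C_j$, and user $i$ is in its range with probability $q_{ij}$. We fix $q\in(0,1)$ and assume that each user has at most one cell with $q_{ij}>q$, called her *home cell*. The objective is the complement of that of Problem 3 in [1], again normalized.

**Optimization Problem 2.** *Minimize*
$$m(x)=\sum_{r=(i,k)}p_r\prod_j\prod_n(1-u_{rn}q_{ij}x_{nj})\qquad\text{subject to}\quad\sum_nx_{nj}\le C_j\ \text{ for all } j.$$

The averaging argument in Lemma 4 supplies a threshold that respects one capacity constraint, but not one that respects all of them. The next theorem shows that the resulting loss is unavoidable.

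**Theorem 5.** *Fix $u,q\in(0,1)$. For Problem 2, as $\varepsilon\to0$:*

*(1) the miss ratio $\dfrac{1+o(1)}{e\,\beta(\max(u,q))\,\Lambda}$ is achievable;*

*(2) unless P = NP, every achievable miss ratio is at least $\dfrac{1-o(1)}{e\,\beta(uq)\,\Lambda}$.*

*Proof.* See Appendix C. ∎

The two leading constants both approach $1/e$ when $u$ and $q$ are small.

## V. Related Work

**Caching with Alternative Contents.** The femto-caching model is that of [2], and the soft-hit formulations are those of [1]. Similarity caching [10] is a related model that charges for the dissimilarity of the content served. With a common symmetric matrix, Problem 1 is budgeted domination in uncertain graphs, which Choudhary et al. [11] study on trees and in the parameterized setting.

**Coverage Problems.** The closest result is that of Barman, Fawzi and Fermé [4]. For coverage in which every covering set succeeds with the same probability $u$, they prove that $(1-e^{-u})/u$ is the optimal approximation ratio for the covered weight. That model has no content that is accepted with certainty. Its ratio tends to $1$ as $u\to0$, and it admits a power law for the miss ratio. Theorem 1 shows that both properties fail for soft cache hits. Minimizing the uncovered weight has also been studied for deterministic coverage, with the budget as a parameter [12], [13].

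**Almost-Satisfiable Instances.** Definition 1 follows the study of almost-satisfiable constraints begun by Zwick [14]. The rate in Theorem 5 also occurs for Horn formulas, where Guruswami and Zhou [15] proved a lower bound of this order under the Unique Games Conjecture. Guruswami and Lee [16] showed that a balance constraint can change such guarantees substantially.

**Techniques.** Lemma 1 builds on Feige's partition systems [3] and their multiple-cover versions [4], [5]. It indexes primaries by a biased long code, as in [19], and hides a vertex among random ones, an idea going back to [18]. Perspective relaxations [17] and pipage rounding [6] are standard. To our knowledge, the multilevel instance of Lemma 2, the matching redistribution of Lemma 4, and the square-root law that they establish are new.

## VI. Conclusions

We have determined how far the single-cache guarantee of [1] can be improved when a small miss ratio is possible and alternatives are accepted with probability at most $u<1$. Greedy placement can miss a constant fraction of the requests. Threshold rounding misses $O(e^{-\sqrt{\beta\ln(1/\varepsilon)}})$, which for user-dependent utilities is optimal up to a logarithmic factor unless P = NP.

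These are worst-case statements for small $\varepsilon$, and they do not predict performance on measured traces. The logarithmic factor, the constant in the exponent for a common matrix, and the leading constant in Theorem 5 remain open.

## Appendix A: Proof of Lemma 1

We use the NP-hardness of smooth Label Cover, due to Khot [8]; see also [9].

**Label Cover.** *For every $\delta>0$ there are finite alphabets $\Sigma_V,\Sigma_W$ and a polynomial-time reduction from SAT to biregular bipartite graphs on $V\cup W$ with maps $\pi_{vw}:\Sigma_V\to\Sigma_W$ on the edges, with the following properties. An edge $vw$ is satisfied if $\pi_{vw}$ maps the label of $v$ to that of $w$.*

- *If the formula is satisfiable, some labeling satisfies every edge.*
- *Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.*
- *(Smoothness.) For every $v$ and $a\ne a'$, at most a fraction $\delta$ of the neighbors $w$ of $v$ have $\pi_{vw}(a)=\pi_{vw}(a')$.*

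Smoothness is needed only in Appendix B. The integers $h\ge2c$, $B$, $D$ and the constant $\delta$ are chosen at the end.

**Construction.** Let $Q$ be a common denominator of $Y$, and let $\mathcal P=W\times[Q]^{\Sigma_W}$. Given $y$ and $k=(w,\zeta)$, put $z_\sigma=\mathbf 1[\zeta_\sigma\le yQ]$ for $\sigma\in\Sigma_W$. For uniform $k$, these are independent bits of mean $y$, independent of $w$.

The groups are indexed by $g=(i,\mathbf v,\tau)\in[h]\times V^D\times[T]$, so $Z=h|V|^DT$. We call $i$ the *slot* of $g$. Group $g$ contains one substitute $(g,\mathbf a)$ for each $\mathbf a\in\Sigma_V^D$. The set $R_{y,k}$ is sampled as follows.

1. Independently for each slot $i$, choose a uniform neighbor $v_i$ of $w$ and a uniform position $t_i\in[D]$. Choose a uniform group $g_i$ of slot $i$ whose tuple has $v_i$ in position $t_i$.
2. Give each substitute $(g_i,\mathbf a)$ the *color* $\pi_{v_iw}(\mathbf a_{t_i})$.
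3. Independently for each color $\sigma$, choose a uniform $c$-subset $J_\sigma\subseteq[h]$.
4. Include a substitute of $g_i$ with color $\sigma$ exactly when $z_\sigma=1$ and $i\in J_\sigma$.

There are polynomially many outcomes, all equally likely. By biregularity, $g_i$ is uniform within its slot when $w$ is uniform.

**Item (1).** Take a labeling that satisfies all edges. From each group, put into $A$ the substitute that lists the labels of its tuple. In every sampled group, this substitute has color $\sigma(w)$, the label of $w$. Hence $|R_{y,k}\cap A|=c$ whenever $z_{\sigma(w)}=1$, which holds for a fraction $y$ of the $k$.

**Item (2).** Call a group $g$ *small* if $|A\cap g|\le B$. Put $f(g)=|A\cap g|$ for small groups and $f(g)=0$ otherwise. Let $\omega$ consist of $w$ and the choices in step 1. Define
$$F=\frac1h\sum_if(g_i),\qquad\bar F(w)=\mathbb E[F\mid w].$$
Then $\mathbb EF\le|A|/Z\le\gamma$.

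*Step 1: all vertices $w$ see about the same amount of storage.* Let $f_{i,t}(v)$ be the mean of $f$ over the groups of slot $i$ with $v$ in position $t$. After centering, the functions $f_{i,t}(\mathbf v_t)$, $t\in[D]$, are the projections of $f$ on slot $i$ onto mutually orthogonal subspaces. Hence $\sum_t\operatorname{Var}f_{i,t}\le B^2$.

The value $\bar F(w)$ is the average of $f_{i,t}(v)$ over $i$, $t$ and the neighbors $v$ of $w$. Jensen's inequality and biregularity give $\operatorname{Var}\bar F\le B^2/D$. Therefore
$$\mathbb E(\bar F-\gamma)_+\le B/\sqrt D. \tag{5}$$

*Step 2: colors rarely collide.* Call $\omega$ *bad* if some $g_i$ is not small, or if two members of $A$ in different sampled groups have the same color. By Markov's inequality, the first event has probability at most $h\Gamma/B$.

For the second event, pick a uniform member of $A\cap g_i$, or a fixed member of $g_i$ if this set is empty. Its coordinate $t_i$ is a random label of $v_i$ whose law, given $v_i$, does not depend on $w$. Let $\nu_{i,w}$ be the law of its color given $w$. Labeling $V$ randomly according to these laws, and each $w$ by its likeliest color, shows that
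$$\mathbb E_w\max_\sigma\nu_{i,w}(\sigma)\le\delta.$$
Different slots are independent given $w$, so the picks in two slots have equal colors with probability at most $\delta$. If both groups are small and contain a collision, the picks find it with probability at least $1/B^2$. Thus
$$\Pr(\text{bad})\le h\Gamma/B+h^2B^2\delta. \tag{6}$$

*Step 3: the miss probability hardly depends on $z$.* Let $n_\sigma$ count the members of $A$ with color $\sigma$ in the small sampled groups, so that $\sum_\sigma n_\sigma=hF$. Put
$$\psi_\sigma=1-(1-\rho)^{n_\sigma}\le\min(1,\rho n_\sigma),\qquad X=\frac c{h-c}\sum_\sigma z_\sigma\psi_\sigma .$$
If $\omega$ is not bad, the members of $A$ with any one color lie in a single slot. Averaging over the sets $J_\sigma$ and using $1-t\ge e^{-t/(1-t)}$, we get
$$\mathbb E_J(1-\rho)^{|R_{y,k}\cap A|}=\prod_\sigma\Big(1-\frac ch z_\sigma\psi_\sigma\Big)\ge e^{-X}. \tag{7}$$
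Let $\bar X=\mathbb E[X\mid\omega]$. Since $h\ge2c$ and the bits $z_\sigma$ are independent,
$$\bar X\le\rho cyF+\frac{2c^2F}h,\qquad\operatorname{Var}(X\mid\omega)\le\frac{4c^2F}h.$$
In particular, $\mathbb E|X-\bar X|\le2c\sqrt{\Gamma/h}$.

For fixed $k$, inequality (7) and Jensen's inequality give
$$\mathbb E(1-\rho)^{|R_{y,k}\cap A|}\ge e^{-\mathbb E[X\mid k]}-\Pr(\text{bad}\mid w),$$
and we have
$$\mathbb E[X\mid k]\le\rho cy\gamma+c\,(\bar F(w)-\gamma)_++\frac{2c^2\bar F(w)}h+\mathbb E\big[|X-\bar X|\ \big|\ k\big].$$
The function $e^{-t}$ is 1-Lipschitz on $t\ge0$. By (5) and (6), the expectation in Item (2) is therefore at most
$$\frac{2c^2\Gamma}h+2c\sqrt{\frac\Gamma h}+\frac{h\Gamma}B+\frac{cB}{\sqrt D}+h^2B^2\delta .$$
Choose $h$, then $B$, then $D$ large enough, and finally $\delta$ small enough, to make this at most $\eta$. None of these constants depends on $T$. ∎

## Appendix B: Proof of Theorem 4

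**Construction.** Let $b=\lceil\sqrt\Lambda\rceil\ge2$. Start from Label Cover, and let $d$ be the degree of the vertices in $W$. The substitutes are the triples $(v,a,\tau)\in V\times\Sigma_V\times[T]$, and we set $Z=|V|T$.

Define the levels and the capacity as in Lemma 2, using the set $\mathcal P$ and the bits $z_\sigma$ of Appendix A. Take $T$ to be a multiple of $|\mathcal P|(b+1)^2b^H$ such that
$$\rho:=\frac{b^2}{dT}\le\min\Big(u,\frac1{b+1}\Big).$$
The single user requests a uniform primary among all $N$. In place of a primary with data $(w,z)$, she accepts $(v,a,\tau)$ with probability $\rho$ if $v$ is adjacent to $w$ and $z_{\pi_{vw}(a)}=1$. All other alternatives have utility $0$.

**Satisfiable case.** Store the $Z$ substitutes that agree with a satisfying labeling, and all primaries with $z_{\sigma(w)}=0$. This uses $C$ slots. Every omitted primary has $dT$ acceptable stored substitutes, so $m\le(1-\rho)^{dT}\le e^{-b^2}\le\varepsilon$.

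**Unsatisfiable case.** Fix a feasible placement. Let $\xi_{v,a}\in[0,1]$ be the stored fraction of the $T$ copies of $(v,a)$, and let $\xi_v=\sum_a\xi_{v,a}$. Then $\gamma:=\mathbb E_v\xi_v\le\Gamma:=e^{b+4}$. Define
$$\nu_w(\sigma)=\mathbb E_{v\sim w}\sum_{a:\,\pi_{vw}(a)=\sigma}\xi_{v,a},\qquad\gamma_w=\sum_\sigma\nu_w(\sigma),\qquad X=\sum_\sigma z_\sigma\nu_w(\sigma).$$
We have $\mathbb E_w\gamma_w=\gamma$. An omitted primary is missed with probability $(1-\rho)^{dTX}\ge e^{-b(b+1)X}$.

At least $(\gamma+\frac1{b+1})Z$ primaries are omitted. Applying (2) to each $\gamma_w$ and averaging shows that at most $\gamma Z$ primaries have $y_s\gamma_w>1/b$. So at least $Z/(b+1)\ge e^{-b-4}N$ omitted primaries have $y_s\gamma_w\le1/b$. It follows that
$$m\ge e^{-2b-5}-b(b+1)\,\mathbb E|X-y_s\gamma_w|, \tag{8}$$
where the expectation is over a uniform primary. Given $s$ and $w$, the variable $X$ has mean $y_s\gamma_w$ and variance at most $\gamma_w\max_\sigma\nu_w(\sigma)$. By Cauchy–Schwarz,
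$$\mathbb E|X-y_s\gamma_w|\le\sqrt{\Gamma\cdot\mathbb E_w\max_\sigma\nu_w(\sigma)} .$$

To bound $\mathbb E_w\max_\sigma\nu_w(\sigma)$, split $V$ according to whether $\xi_v\le B$. The vertices with $\xi_v\le B$ contribute at most $B\delta$. Indeed, we may give such a vertex each label $a$ with probability at least $\xi_{v,a}/B$, and no labeling satisfies more than a fraction $\delta$ of the edges.

For a vertex with $\xi_v>B$, smoothness gives
$$\mathbb E_{w\sim v}\sum_\sigma\Big(\sum_{a:\,\pi_{vw}(a)=\sigma}\xi_{v,a}\Big)^2\le\xi_v+\delta\xi_v^2\le\Big(\frac1B+\delta\Big)\xi_v^2 .$$
These vertices therefore contribute at most $\Gamma\sqrt{1/B+\delta}$. Choosing $B$ large and then $\delta$ small in (8) yields $m>e^{-2b-6}\ge e^{-2\sqrt\Lambda-8}$. ∎

## Appendix C: Proof of Theorem 5

**Item (1).** Let $u'=\max(u,q)$ and $\beta'=\beta(u')$, and regard each pair $(n,j)$ as a content. In a request $(i,k)$, every coefficient $u_{rn}q_{ij}$ is at most $u'$, except possibly that of $k$ in the home cell $j$. Write the factor of that pair as
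$$1-q_{ij}x_{kj}=(1-q_{ij})+q_{ij}(1-x_{kj}).$$
The objective becomes a convex combination of terms as in (1). The leading factor $y$ of each term is either $1-x_{kj}$ or the constant $1$, and its other coefficients are at most $u'$.

Define $t_r$, $\varphi_r$ and $\Phi$ for these terms as in Section III-B. As in Lemma 3(1), find a feasible fractional $x$ with $\Phi(x)\le2\varepsilon$. Since $x_{nj}\ge y\min(1,x_{nj}/y)$, each term with $y>0$ is at most $ye^{-\beta'yt_r}$.

Put $t=\Lambda-2\ln\Lambda$. If $t_r\ge t$, this bound is at most $1/(e\beta't)$, by maximizing over $y$. If $t_r<t$, it is at most $y\le e^t\varphi_r$. Hence
$$m(x)\le\frac1{e\beta'(\Lambda-2\ln\Lambda)}+\frac2{\Lambda^2}.$$
Pipage rounding within each cell gives a feasible placement without increasing $m$.

**Item (2).** Let $\rho=uq$, $c=\lceil\Lambda/\ln\frac1{1-\rho}\rceil$ and $y=1/(\rho c)$. For small $\varepsilon$ we have $y\le1$. Apply Lemma 1 with $Y=\{y\}$, $\Gamma=1$ and any $\eta>0$, using the construction of Appendix A.

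The primaries are $T'\ge h/\eta$ copies of $\mathcal P$, and $N=T'|\mathcal P|$ is their number. Take $T\ge(N+h)/\eta$. There is one home cell of capacity $(1-y)N$, and one cell of capacity $1$ for each group.

Create a user for each primary and each outcome of its set $R_{y,k}$. She requests that primary and accepts each member of the outcome with probability $u$. She is always in range of the home cell. She meets each of the cells $g_1,\dots,g_h$ with probability $q$, and meets no other cell.

If the formula is satisfiable, put each member of $A$ in the cell of its group. Fill the home cell with the primaries that $A$ does not serve. Then $m\le(1-\rho)^c\le\varepsilon$.

Otherwise, fix any placement, and let $A$ be the set of substitutes stored in the cell of their own group. Then $|A|\le Z$. For a uniform user, consider three exceptional events.

1. One of her $h$ unit cells stores her requested content. The copy index of that content is independent of these cells, so the probability is at most $h/T'$.
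2. One of her unit cells stores a substitute from another of her groups. The indices $\tau$ of different slots are independent, so the probability is at most $h/T$.
3. The home cell stores a substitute from one of her groups. Each group is sampled with probability at most $1/T$, so the probability is at most $N/T$.

Together these have probability at most $2\eta$. Outside them, a user whose primary is absent from the home cell has miss probability $(1-\rho)^{|R_{y,k}\cap A|}$. At least a fraction $y$ of the primaries are absent. Lemma 1(2) with $\gamma=1$ gives
$$m\ge ye^{-\rho cy}-3\eta=\frac1{e\rho c}-3\eta\ge\frac1{e(\beta(uq)\Lambda+1)}-3\eta .$$
Since $\eta$ is arbitrary, the claim follows. ∎
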